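\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks,citecolor=cyan]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\oS}{\overline{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\dv}{div}

\title{Geometric Scattering Hears the Shape of a Drum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric scattering transform assigns numerical features to graphs, manifolds, and more general measure spaces. Its theory shows that isomorphic spaces receive the same features. When the features are used to classify the spaces themselves, one also needs the converse. For features which depend only on the eigenvalues of the Laplacian, the converse is Kac's question of whether one can hear the shape of a drum, and it is false.

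We prove that it is true for scattering. We apply one layer of the standard diffusion wavelets to Gaussian white noise and record only the $\mathbf{L}^2$ and $\mathbf{L}^4$ norms of the outputs. The mixed moments of these random numbers determine every closed connected Riemannian manifold up to isometry, together with any smooth positive density on it. They also determine every bounded Lipschitz domain, with Dirichlet or Neumann conditions, up to congruence. No genericity, analyticity, or simplicity of the spectrum is assumed. The $\mathbf{L}^2$ norms alone carry exactly the positive spectrum, and we construct surfaces which show that mixed moments of bounded order never suffice. Lastly, we prove a stability result on compact families of manifolds, and we show that one input signal is enough for manifolds with nonresonant spectrum and, with higher norms, for weighted graphs.
\end{abstract}

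\section{Introduction}

A learning method which takes an entire graph or manifold as its input must first turn that input into a list of numbers. Two things are asked of such a list. It should be \emph{invariant}, so that isomorphic spaces give the same numbers. It should also be \emph{complete}, so that spaces which are not isomorphic give different numbers. A distinction which is lost at this stage cannot be restored by any classifier.

The scattering transform of Mallat \cite{mallat} builds invariants out of wavelets, pointwise nonlinearities, and averages. It has been extended to graphs \cite{gama,gao,zou} and to manifolds \cite{perlmutter,chua}, and Chew et al.\ \cite{chew} unified these extensions on a measure space $\cX$ equipped with a Laplace-type operator $\cL$. With $H^t=e^{-t\cL}$, their wavelets and first-order scattering moments are
\begin{equation}\label{eqn: moments}
W_j=H^{2^{j-1}}-H^{2^j},\qquad \oS[j,q]f=\int |W_jf|^q\,d\mu .
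\end{equation}
The theorems of \cite{chew} concern invariance, stability, and convergence from point clouds. Its experiments depend on the ability to tell spaces apart. For instance, patients are modeled as manifolds and classified from scattering moments with $q\leq 4$. In another experiment, on graphs which come with no signal, the input is taken to be a standard Gaussian vector.

This last choice is canonical. The group actions considered in \cite{chew} are those which preserve inner products, and they all preserve the distribution of Gaussian white noise $\xi$. The statistics of $\oS[j,q]\xi$ are therefore invariants of the space alone. The simplest of them is
\begin{equation}\label{eqn: trace}
\E\,\oS[j,2]\xi=\sum_k\big(e^{-2^{j-1}\lambda_k}-e^{-2^j\lambda_k}\big)^2,
\end{equation}
which records the eigenvalues $\lambda_k$ of $\cL$. Kac \cite{kac} asked whether the eigenvalues determine a planar domain. They do not \cite{gww}, and they do not determine a closed manifold either \cite{milnor,sunada}. Since the wavelets are functions of $\cL$, and since \eqref{eqn: moments} integrates out all positions, it is natural to suspect that scattering inherits some of this blindness. We will show that it does not.

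\subsection{Contributions and Main Results}

Our main result, Theorem \ref{thm: main}, states that the numbers
\begin{equation}\label{eqn: mixed}
\E\prod_{i=1}^n\oS[j_i,q_i]\xi,\qquad n\geq1,\quad j_i\geq 1,\quad q_i\in\{2,4\},
\end{equation}
determine a compact Riemannian manifold, with or without boundary, together with its measure $\mu$. Thus a one-layer network with no trained parameters, using wavelets and exponents which are already used in practice, produces a complete invariant. In particular, it separates non-isometric manifolds with the same spectrum.

The data \eqref{eqn: mixed} cannot be reduced in either of the two obvious ways. The exponent $q=2$ gives only the spectrum (Proposition \ref{prop: basic}), and for each $n$ there are non-isometric surfaces whose mixed moments agree up to order $n$ (Theorem \ref{thm: sharp}). Nevertheless, finitely many of the numbers \eqref{eqn: mixed} determine a member of a compact family to any prescribed accuracy (Corollary \ref{cor: stability}). We also give two settings in which a single signal suffices (Corollary \ref{cor: single} and Theorem \ref{thm: graphs}).

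The main difficulty is resonance. A fourth moment is a sum over quadruples of eigenfunctions, and varying the scale separates these quadruples only according to sums of their eigenvalues. On a sphere or a square torus, very many quadruples share the same sum. Our approach is to single out two high-frequency eigenspaces and to use the noise in them as a probe for the rest of the signal. Averaged over many such pairs, the response of the probe measures the Dirichlet energy of squared wavelet coefficients. This lets us transplant squares of functions from one manifold to another while preserving positivity, inner products, and energy. We then show that such a transplantation comes from an isometry.

\subsection{Notation and Organization}

All signals are real. We write $\cH=\mathbf{L}^2(\mu)$, and unlabeled norms and inner products are those of $\cH$. Objects attached to a second space $\cX'$ carry a prime. For a symmetric bilinear form $\cE$, we abbreviate $\cE(F,F)$ to $\cE(F)$. We let $\N=\{1,2,\ldots\}$, and $C$ denotes a constant which may depend on the spaces and may change from line to line.

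Section \ref{sec: def} contains the definitions, and Section \ref{sec: prior} discusses examples and earlier work. In Section \ref{sec: complete}, we state the main theorem and the four lemmas on which it rests. Section \ref{sec: finite} examines what can be done with less data, and Section \ref{sec: conclusion} concludes. The longer proofs are in the appendices.

\section{Definitions}\label{sec: def}

\subsection{Weighted Manifolds and Wavelets}

\begin{definition}
A weighted manifold $\cX=(M,\mu)$ consists of a connected open subset $M$ of a closed smooth Riemannian manifold of dimension $d\geq1$, whose boundary is empty or Lipschitz, and a measure $d\mu=\varrho\,d\mathrm{vol}$ on $M$, where $\varrho$ is smooth and positive on the closed manifold. Two weighted manifolds are isomorphic if there is a Riemannian isometry from $M'$ onto $M$ which carries $\mu'$ to $\mu$.
\end{definition}

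We let $\cL$ be the self-adjoint operator on $\cH$ associated with the form $\int|\nabla f|^2d\mu$, with either Neumann or Dirichlet conditions. Let $\{\varphi_k\}$ be an orthonormal eigenbasis with eigenvalues $\lambda_k$. For $\lambda>0$, we let $E_\lambda=\ker(\cL-\lambda)$, we let $m_\lambda=\dim E_\lambda$, and we let $\pi_\lambda$ be the projection onto $E_\lambda$. A signal is \emph{bandlimited} if it lies in the sum of finitely many of these spaces. We let $\nu$ be the Riemannian volume of $M$, normalized to have mass one.

We will use the following classical facts. For $\Omega\geq1$,
\begin{equation}\label{eqn: weyl}
\sup_{x\in M}\sum_{\lambda_k\leq\Omega}\varphi_k(x)^2\leq C\Omega^{d/2},\quad\text{and}\quad \#\{k:\lambda_k\leq\Omega\}\sim c\,\Omega^{d/2}\ \text{ as }\Omega\to\infty,
\end{equation}
where $c>0$. Moreover, if $A$ is a differential operator of order at most $m$ with smooth coefficients compactly supported in $M$, then the local Weyl law
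\begin{equation}\label{eqn: local weyl}
\sum_{\lambda_k\leq\Omega}\|A\varphi_k\|^2=\big(a(A)+o(1)\big)\sum_{\lambda_k\leq\Omega}\lambda_k^m
\end{equation}
holds, where $a(A)$ is the squared modulus of the order-$m$ symbol of $A$, averaged over unit covectors and then over $\nu$. These facts follow from the on-diagonal heat kernel bound \cite{davies}, the small-time expansion of the heat kernel \cite{bgv}, which is unaffected by the boundary on compact subsets of $M$, and Karamata's Tauberian theorem.

It is convenient to place the wavelets in a continuous family. We set
\[
\psi_t(\lambda)=e^{-t\lambda}-e^{-2t\lambda},\qquad \Psi_t=\psi_t(\cL),
\]
so that $W_j=\Psi_{2^{j-1}}$ for $j\geq1$. We will often use the following observation. If a series $\sum_\Lambda a_\Lambda e^{-t\Lambda}$ converges absolutely, has finitely many exponents below any bound, and vanishes along a sequence $t\to\infty$, then all $a_\Lambda$ are zero. Indeed, the first nonzero term would otherwise dominate the others. We refer to this as \emph{uniqueness of coefficients}.

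\subsection{Scattering Moments of White Noise}

White noise is the formal series $\xi=\sum_k\xi_k\varphi_k$, where the $\xi_k$ are independent standard Gaussians. Its distribution does not depend on the basis. By \eqref{eqn: weyl}, we have $\sum_ke^{-t\lambda_k}\|\varphi_k\|_\infty<\infty$ for $t>0$. Thus $\Psi_t\xi$ is a bounded function, and $\oS[j,q]\xi$ has finite moments of all orders. The high-pass filter $W_0=\mathrm{Id}-H^1$ of \cite{chew} will not be needed.

\begin{definition}
We call the numbers \eqref{eqn: mixed} the mixed moments of order $n$. Two spaces are scattering equivalent if their mixed moments of all orders agree.
\end{definition}

In particular, $\cX$ and $\cX'$ are scattering equivalent if the random feature vectors $(\oS[j,q]\xi)_{j\geq1,\,q\in\{2,4\}}$ have the same distribution on both spaces.

\begin{proposition}\label{prop: basic}
Isomorphic weighted manifolds with the same boundary conditions are scattering equivalent. The mixed moments in which every $q_i$ equals $2$ agree on $\cX$ and $\cX'$ if and only if $m_\lambda=m'_\lambda$ for all $\lambda>0$.
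\end{proposition}

\begin{proof}
Composition with an isomorphism carries an orthonormal eigenbasis to an orthonormal eigenbasis and preserves integrals, which gives the first claim. The variables $\oS[j,2]\xi=\sum_k\psi_{2^{j-1}}(\lambda_k)^2\xi_k^2$ have a joint distribution which depends only on the $m_\lambda$. Conversely, the smallest $\lambda>0$ with $m_\lambda\neq m'_\lambda$ would dominate the difference of the sums \eqref{eqn: trace} as $j\to\infty$.
\end{proof}

\section{Examples and Relationship to Prior Work}\label{sec: prior}

\subsection{Manifolds and Drums}

Our definition includes the closed manifolds on which scattering was studied in \cite{perlmutter,chua}, as well as the weighted Laplacians and manifolds with boundary proposed in \cite{chew}. It includes every bounded Lipschitz domain in $\R^d$, viewed as a subset of a large flat torus. It therefore covers the isospectral tori of Milnor \cite{milnor}, the coverings of Sunada \cite{sunada}, and the polygonal drums of Gordon, Webb, and Wolpert \cite{gww}. The spectrum itself is known to determine only special shapes, such as ellipses of small eccentricity \cite{hz}.

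Complete invariants have been obtained by adding information about points or eigenfunctions to the spectrum. Examples are the heat kernel embedding of B\'erard, Besson, and Gallot \cite{bbg}, the unitary invariant of Connes \cite{connes}, the families of zeta functions of Cornelissen and de Jong \cite{cdj}, and the table of all triple products of eigenfunctions in a chosen basis \cite{schaefer}. Arendt \cite{arendt} and Arendt, Biegert, and ter Elst \cite{abe} showed that an order isomorphism which intertwines two heat semigroups comes from an isometry, and the last step of our proof is a variant of their result. These invariants retain the points of the space, its algebra of functions, or a labeling of its eigenfunctions. The numbers \eqref{eqn: mixed} come with none of these, and most of our work goes into constructing a map between the two function spaces.

The closest work on random fields which we know of is that of Dang \cite{dang}, who related the law of the integrated Wick square of the Gaussian free field to the spectrum and deduced rigidity results. This corresponds to the case $q=2$. Kempf \cite{kempf} has argued on physical grounds that nonlinear interactions supply the information which the spectrum lacks. White noise has also been used to recover a metric from waves observed pointwise on a known open set \cite{hlos}. To our knowledge, completeness has not previously been proved for the statistics of finitely many $\mathbf{L}^q$ norms of diffused noise.

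\subsection{Graphs}

On a finite graph with the counting measure, white noise is the Gaussian input vector used in \cite{chew}, and \eqref{eqn: moments} are the first-order moments of \cite{gao}. Random node features are known to make suitably chosen message passing networks universal \cite{abboud}. In Theorem \ref{thm: graphs} below, the network is fixed in advance and has a single layer.

\section{Completeness}\label{sec: complete}

\begin{theorem}\label{thm: main}
Scattering equivalent weighted manifolds are isomorphic.
\end{theorem}

An isometry between connected open subsets of $\R^d$ is the restriction of a rigid motion. We therefore obtain the following answer to the scattering version of Kac's question.

\begin{corollary}\label{cor: drum}
Two bounded connected Lipschitz domains in $\R^d$, equipped with Lebesgue measure and with Dirichlet conditions, are scattering equivalent if and only if they are congruent. The same holds for Neumann conditions.
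\end{corollary}

\begin{remark}
The scales enter the proof only through uniqueness of coefficients. Hence Theorem \ref{thm: main} remains true when the $j_i$ in \eqref{eqn: mixed} are restricted to any infinite subset of $\N$.
\end{remark}

In the rest of this section, $\cX$ and $\cX'$ are scattering equivalent.

\subsection{Prescribing the Spectral Amplitudes}

Expanding in eigenfunctions, we may write
\begin{equation}\label{eqn: quartic}
\int_M(\Psi_tf)^4d\mu=\sum_\Lambda c_\Lambda(f)e^{-t\Lambda}.
\end{equation}
Each of the four factors contributes either $\lambda$ or $2\lambda$ to the exponent $\Lambda$, for some positive eigenvalue $\lambda$. The coefficient $c_\Lambda(f)$ is a polynomial in the components $\pi_\lambda f$ with $\lambda\leq\Lambda$, and we set it to zero if $\Lambda$ does not occur. We write $c(f)=(c_\Lambda(f))_\Lambda$.

For each positive eigenvalue $\lambda$, let $\theta_\lambda$ be uniformly distributed on the unit sphere of $E_\lambda$, independently of the others. For a finitely supported family $r=(r_\lambda)$ of nonnegative numbers, let
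\[
u_r=\sum_\lambda r_\lambda\theta_\lambda .
\]
The role of the exponent $q=2$ is to let us replace white noise by any of these signals.

\begin{lemma}\label{lem: amplitudes}
For every $r$ and every polynomial $P$ in finitely many of the coefficients, we have $\E P(c(u_r))=\E P(c'(u'_r))$.
\end{lemma}

\noindent The proof is in Appendix \ref{app: amplitudes}.

\subsection{Measuring the Dirichlet Energy}

Let $\cE(F)=\int_M|\nabla F|^2d\nu$ for $F$ in the Sobolev space $\mathbf{H}^1(M)$, and let $\cE(F)=\infty$ for all other $F\in\cH$. No boundary condition is imposed here. For $F\in\cH$, write $F_{ik}=\int F\varphi_i\varphi_k\,d\mu$. For large $\Omega$, let
\[
I_\Omega=\{k:\Omega<\lambda_k\leq\tfrac32\Omega\},\qquad Z_\Omega=\frac4d\sum_{k\in I_\Omega}\lambda_k ,
\]
and for $\kappa\in\N$ define
\begin{equation}\label{eqn: forms}
\cE_{\kappa,\Omega}(F,G)=\frac1{Z_\Omega}\sum_{i,k\in I_\Omega}\frac{(\lambda_i-\lambda_k)^2}{1+(\lambda_i-\lambda_k)^2/(\kappa^2\Omega)}\,F_{ik}G_{ik}.
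\end{equation}
Sums of this type are related to correlations of the geodesic flow \cite{zelditch}, although we will not need that flow. By Proposition \ref{prop: basic} and \eqref{eqn: weyl}, the two spaces have the same positive eigenvalues and the same dimension. The weights in \eqref{eqn: forms} are therefore the same for both.

By \eqref{eqn: weyl}, $Z_\Omega$ is comparable to $\Omega^{d/2+1}$, and
\begin{equation}\label{eqn: HS}
\sum_{i,k\in I_\Omega}F_{ik}^2\leq\sum_{k\in I_\Omega}\|F\varphi_k\|^2\leq C\Omega^{d/2}\|F\|^2 .
\end{equation}
Thus $\cE_{\kappa,\Omega}(F)\leq C\kappa^2\|F\|^2$. By a diagonal argument, we may fix a sequence $\Omega\to\infty$ along which, for every $\kappa$ and on both spaces, these forms converge pointwise to bounded forms $\cE_\kappa$ and $\cE'_\kappa$.

\begin{lemma}\label{lem: energy}
The following hold on $\cX$, and likewise on $\cX'$.
\begin{enumerate}
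\item[(i)] For every $F\in\cH$, we have $\sup_\kappa\cE_\kappa(F)=\cE(F)$.
\item[(ii)] Let $(F_n)$ be bounded in $\cH$, with $(F_n^2)$ uniformly integrable. If $\sup_\kappa\limsup_n\cE_\kappa(F_n)<\infty$, then $(F_n)$ is precompact in $\cH$.
\end{enumerate}
\end{lemma}

The next lemma is the central step. In \eqref{eqn: quartic}, all four factors have the same scale and nothing is differentiated. The lemma shows that the mixed moments also control quantities which involve two different scales and which, by Lemma \ref{lem: energy}, measure gradients.

\begin{lemma}\label{lem: matching}
For every bandlimited $u$ on $\cX$, there is a bandlimited $u'$ on $\cX'$ such that $\|\pi_\lambda u\|=\|\pi'_\lambda u'\|$ for all $\lambda$, $c(u)=c'(u')$, and, for all $s,t,\kappa\in\N$,
\begin{align*}
\int_M(\Psi_tu)^2d\nu&=\int_{M'}(\Psi'_tu')^2d\nu',\\
\cE_\kappa\big((\Psi_su)^2,(\Psi_tu)^2\big)&=\cE'_\kappa\big((\Psi'_su')^2,(\Psi'_tu')^2\big).
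\end{align*}
\end{lemma}

\noindent Lemmas \ref{lem: energy} and \ref{lem: matching} are proved in Appendices \ref{app: energy} and \ref{app: matching}.

\subsection{Transplanting Nonnegative Functions}

The correspondence $u\mapsto u'$ need not be linear, continuous, or unique. We get around this by encoding many functions in one signal $u$, as envelopes of waves with different frequencies.

\begin{lemma}\label{lem: transplant}
Let $F_1,\ldots,F_p\in\cH$ be nonnegative and let $\eta>0$. There are nonnegative $V_i\in\cH$ and $V'_i\in\cH'$ with $\|V_i-F_i\|<\eta$ such that, for all $i,k,\kappa$,
\begin{gather*}
\int V_i\,d\mu=\int V'_i\,d\mu',\qquad\int V_i\,d\nu=\int V'_i\,d\nu',\\
\langle V_i,V_k\rangle_\cH=\langle V'_i,V'_k\rangle_{\cH'},\qquad\cE_\kappa(V_i,V_k)=\cE'_\kappa(V'_i,V'_k).
\end{gather*}
\end{lemma}

\noindent The proof is in Appendix \ref{app: transplant}. Letting $p\to\infty$ and $\eta\to0$ produces a positive unitary operator from $\cH$ to $\cH'$ which preserves the energy. In Appendix \ref{app: main}, we construct this operator and deduce Theorem \ref{thm: main}.

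\section{Stability, Single Signals, and Sharpness}\label{sec: finite}

\subsection{Stability}

Let $\mathcal{K}$ be a family of weighted manifolds without boundary. We call $\mathcal{K}$ compact if every sequence in it has a subsequence whose metrics and densities, after being pulled back by diffeomorphisms, converge in $C^\infty$ to those of a member of $\mathcal{K}$.

\begin{corollary}\label{cor: stability}
Let $\mathcal{K}$ be compact and let $\delta>0$. There are $J,n\in\N$ and $\eta>0$ with the following property. If the mixed moments of $\cX,\cX'\in\mathcal{K}$ of order at most $n$, with all $j_i\leq J$, differ by at most $\eta$, then some diffeomorphism from $M'$ to $M$ distorts lengths and measures by a factor of at most $1+\delta$. Moreover, every isomorphism-invariant real function on $\mathcal{K}$ which is continuous under smooth convergence is a uniform limit of polynomials in the mixed moments.
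\end{corollary}

\begin{proof}
By Wick's formula, a mixed moment is a finite linear combination of integrals of products of heat kernels at fixed positive times. It is therefore continuous under smooth convergence. If the first claim failed, a sequence of counterexamples with $J,n\to\infty$ and $\eta\to0$ would subconverge to a scattering equivalent pair. This pair is isomorphic by Theorem \ref{thm: main}, which yields the required diffeomorphisms far along the subsequence, a contradiction. The same argument shows that the moment sequences of members of $\mathcal{K}$ form a compact subset of $\R^{\N}$, on which the given function is well defined and continuous. The second claim follows from the Stone--Weierstrass theorem.
\end{proof}

\subsection{A Single Signal}

We call $\cX$ \emph{nonresonant} if its positive eigenvalues are simple and linearly independent over $\mathbb{Q}$. For the Dirichlet Laplacian, this holds on generic Euclidean domains of dimension at least two \cite{ps}. In this case, no expectation needs to be taken.

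\begin{corollary}\label{cor: single}
Let $\cX$ and $\cX'$ be nonresonant. Let $f$ and $f'$ be eigenfunction series whose coefficients at positive eigenvalues are nonzero and grow at most polynomially, as is almost surely true of white noise. If $\oS[j,q]f=\oS'[j,q]f'$ for all $j\geq1$ and $q\in\{2,4\}$, then $\cX$ and $\cX'$ are isomorphic.
\end{corollary}

\begin{proof}
As in Proposition \ref{prop: basic}, the moments with $q=2$ determine the positive eigenvalues and the absolute values of the corresponding coefficients $f_k$. Choose the signs of the eigenfunctions so that $f_k=f'_k>0$. By nonresonance, the coefficient in \eqref{eqn: quartic} with $\Lambda=\lambda_a+\lambda_b+\lambda_i+\lambda_k$ is a multinomial coefficient times $f_af_bf_if_k\int\varphi_a\varphi_b\varphi_i\varphi_k\,d\mu$. These integrals therefore agree on the two spaces. Hence the spaces are scattering equivalent, and Theorem \ref{thm: main} applies.
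\end{proof}

A finite graph has no high frequencies with which to probe. On the other hand, if larger exponents are allowed, an elementary argument works with one signal and with no condition on the spectrum.

\begin{theorem}\label{thm: graphs}
Let $G$ and $G'$ be non-isomorphic connected undirected graphs with $N$ vertices and positive edge weights, equipped with counting measures and unnormalized Laplacians. Then, for almost every $f\in\R^N$, there is no $f'\in\R^N$ with $\oS[j,q]f=\oS'[j,q]f'$ for all $j\geq1$ and $q\in\{2,4,\ldots,2N\}$.
\end{theorem}

\begin{proof}
Suppose that such an $f'$ exists. By uniqueness of coefficients and Newton's identities, the entries of $\Psi_tf$ and $\Psi'_tf'$ have the same squares, up to order, for every $t>0$. Some signed permutation matrix $R$ therefore satisfies $\Psi'_tf'=R\Psi_tf$ for uncountably many $t$, and hence for all $t$ by analyticity. The functions $t\mapsto\psi_t(\lambda)$, $\lambda>0$, are linearly independent, so $f$ belongs to the subspace
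\[
Z_R=\{f:R\pi_\lambda f\in E'_\lambda\text{ for all }\lambda>0\}.
\]
If $Z_R=\R^N$, then $RE_\lambda\subseteq E'_\lambda$ for all $\lambda>0$. On each graph these spaces have total dimension $N-1$, so $\cL'=R\cL R^T$. Taking absolute values of the off-diagonal entries would then give an isomorphism of the graphs. Thus $f$ lies in a finite union of proper subspaces.
\end{proof}

\subsection{Moments of Bounded Order}

Our last result shows that the order $n$ in \eqref{eqn: mixed} cannot be bounded independently of the manifold. Its proof, given in Appendix \ref{app: sharp}, is a higher-order form of Sunada's construction \cite{sunada}.

\begin{theorem}\label{thm: sharp}
For every $n$, there are two closed connected surfaces, equipped with their Riemannian measures, which are not isometric and whose mixed moments of order at most $n$ agree at all scales.
\end{theorem}

\section{Conclusion}\label{sec: conclusion}

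We have shown that the invariance of geometric scattering has a converse. The second moments of the wavelet coefficients of white noise encode the positive spectrum of a manifold, and their joint statistics with the fourth moments encode the manifold itself. One layer of predesigned filters therefore loses no information about the underlying space.

Several questions remain open. Corollary \ref{cor: stability} is proved by compactness and gives no bound on the number of scales or noise samples. Since our proof extracts exponentially small terms, it should not be read as a practical reconstruction algorithm. We also do not know whether one sample suffices on resonant manifolds, whether the exponents $2$ and $4$ suffice on all graphs, or whether the first-order coefficients with $q=1$ are already complete.

\appendix

\section{The Proof of Lemma \ref{lem: amplitudes}}\label{app: amplitudes}

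\begin{proof}
Let $R_\lambda=\|\pi_\lambda\xi\|^2$, which is zero if $\lambda$ is not an eigenvalue, and write $\|\Psi_t\xi\|^2=\sum_\Lambda b_\Lambda e^{-t\Lambda}$. Then
\[
b_{2\lambda}=R_\lambda-2R_{2\lambda/3}+R_{\lambda/2}.
\]
The positive eigenvalues are bounded away from zero, so each $R_\lambda$ is a finite linear combination of the $b_\Lambda$, with the same coefficients on both spaces.

By \eqref{eqn: weyl}, this series and the series \eqref{eqn: quartic} with $f=\xi$ converge absolutely in $\mathbf{L}^p$ of the probability space, for every $t>0$ and $p<\infty$. We may therefore expand
\[
\E\prod_{i=1}^n\int_M(\Psi_{t_i}\xi)^{q_i}d\mu
\]
term by term. The two spaces give the same value whenever each $t_i$ lies in $\{1,2,4,\ldots\}$. Applying uniqueness of coefficients one variable at a time, we see that all joint moments of the variables $R_\lambda$ and $c_\Lambda(\xi)$ agree on the two spaces.

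Fix $P$. On both spaces, $P(c(f))$ depends only on the $\pi_\lambda f$ with $\lambda$ in some finite set $\Sigma$ of positive eigenvalues. The function $r\mapsto\E P(c(u_r))$ is a polynomial, and it is even in each $r_\lambda$ because $\theta_\lambda$ is symmetric. Write it as $p((r_\lambda^2)_{\lambda\in\Sigma})$, and define $p'$ similarly. With $R=(R_\lambda)_{\lambda\in\Sigma}$, the polar decomposition of Gaussian vectors gives
\[
\E[P(c(\xi))\mid R]=p(R).
\]
By Proposition \ref{prop: basic}, $R$ and $R'$ have the same distribution, which has a positive density on the open orthant. The equality of joint moments now gives $\E[(p-p')(R)h(R)]=0$ for every polynomial $h$. Taking $h=p-p'$ shows that $p=p'$ identically.
\end{proof}

\section{The Proof of Lemma \ref{lem: energy}}\label{app: energy}

\begin{proof}
For a square integrable vector field $Y$, set
\[
B(Y)_{ik}=\int_M(\varphi_k\nabla\varphi_i-\varphi_i\nabla\varphi_k)\cdot Y\,d\mu .
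\]
If $F$ is Lipschitz, multiplication by $F$ preserves the form domain of $\cL$. Testing the equation for $\varphi_i$ against $F\varphi_k$, testing that for $\varphi_k$ against $F\varphi_i$, and subtracting gives
\begin{equation}\label{eqn: commutator}
(\lambda_i-\lambda_k)F_{ik}=B(\nabla F)_{ik}.
\end{equation}
We claim that
\begin{equation}\label{eqn: first}
\lim_{\Omega\to\infty}\frac1{Z_\Omega}\sum_{i,k\in I_\Omega}B(Y)_{ik}^2=\int|Y|^2d\nu
\end{equation}
for all square integrable $Y$, and that
\begin{equation}\label{eqn: second}
\limsup_{\Omega\to\infty}\frac1{\Omega Z_\Omega}\sum_{k\in I_\Omega}\sum_i(\lambda_i-\lambda_k)^2B(Y)_{ik}^2\leq C\int|\nabla Y|^2d\nu
\end{equation}
for smooth $Y$ with compact support in $M$.

First let $Y$ be smooth and compactly supported. Then $B(Y)_{ik}=\langle\varphi_i,A\varphi_k\rangle$, where
\[
A\varphi=-2Y\cdot\nabla\varphi-\varrho^{-1}\dv(\varrho Y)\varphi .
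\]
Since $A\varphi_k\in C_c^\infty(M)$, Parseval's identity gives
\[
\sum_iB(Y)_{ik}^2=\|A\varphi_k\|^2,\qquad\sum_i(\lambda_i-\lambda_k)^2B(Y)_{ik}^2=\|[\cL,A]\varphi_k\|^2 .
\]
The second-order part of $[\cL,A]$ is $4(\nabla^aY^b)\nabla_a\nabla_b$, so \eqref{eqn: second} follows from \eqref{eqn: local weyl}. Since $a(A)=\frac4d\int|Y|^2d\nu$, the same law gives \eqref{eqn: first} with $i$ ranging over all indices.

It remains to discard the indices $i\notin I_\Omega$. Fix a small $\delta>0$. By \eqref{eqn: local weyl}, those $k$ for which $\lambda_k$ is within $\delta\Omega$ of $\Omega$ or of $\frac32\Omega$ contribute $O(\delta)+o(1)$. For the other $k\in I_\Omega$, we have $|\lambda_i-\lambda_k|\geq\delta\Omega$ whenever $i\notin I_\Omega$, so by \eqref{eqn: second} these pairs contribute $O(\delta^{-2}\Omega^{-1})$. This proves \eqref{eqn: first} for such $Y$.

The fields $\lambda_i^{-1/2}\nabla\varphi_i$ with $\lambda_i>0$ are orthonormal. Thus, for any square integrable $Y$, Bessel's inequality and \eqref{eqn: weyl} give
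\[
\sum_{i,k\in I_\Omega}B(Y)_{ik}^2\leq6\Omega\sum_{k\in I_\Omega}\int\varphi_k^2|Y|^2d\mu\leq CZ_\Omega\int|Y|^2d\nu .
\]
Hence \eqref{eqn: first} extends to all such $Y$ by density.

We now prove (i). By \eqref{eqn: commutator} and \eqref{eqn: first}, we have $\cE_\kappa(F)\leq\cE(F)$ for Lipschitz $F$. These functions are dense in $\mathbf{H}^1(M)$, so the inequality holds for all $F$. Next, let $F$ be Lipschitz and let $Y$ be smooth with compact support. Polarizing \eqref{eqn: first} gives
\[
-\int F\dv Y\,d\nu=\lim_{\Omega\to\infty}\frac1{Z_\Omega}\sum_{i,k\in I_\Omega}(\lambda_i-\lambda_k)F_{ik}B(Y)_{ik}.
\]
We apply the Cauchy--Schwarz inequality with the weight $1+(\lambda_i-\lambda_k)^2/(\kappa^2\Omega)$, followed by \eqref{eqn: first} and \eqref{eqn: second}, to obtain
\begin{equation}\label{eqn: duality}
\left|\int F\dv Y\,d\nu\right|^2\leq\cE_\kappa(F)\int\Big(|Y|^2+\frac C{\kappa^2}|\nabla Y|^2\Big)d\nu .
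\end{equation}
Both sides are continuous in $F\in\cH$, so \eqref{eqn: duality} holds on all of $\cH$. If $\sup_\kappa\cE_\kappa(F)$ is finite, letting $\kappa\to\infty$ shows that $F\in\mathbf{H}^1(M)$ and $\cE(F)\leq\sup_\kappa\cE_\kappa(F)$. This proves (i).

To prove (ii), let $K$ be a ball whose closure lies in a coordinate chart of $M$, and write $d\nu=b\,dx$ in this chart. Let $\phi_\kappa(x)=\kappa^d\phi(\kappa x)$, where $\phi$ is a radial mollifier supported in the unit ball. Let $G_\kappa$ be the gradient of the Newtonian potential of $\delta_0-\phi_\kappa$. It vanishes outside the ball of radius $1/\kappa$ by Newton's theorem, and its Fourier transform satisfies $|\widehat{G_\kappa}(z)|\leq C\min\{\kappa^{-1},|z|^{-1}\}$.

For $h\in C_c^\infty(K)$ and large $\kappa$, the field $Y=b^{-1}(G_\kappa*h)$ therefore satisfies
\[
\dv Y\,d\nu=(h-\phi_\kappa*h)\,dx,\qquad\|Y\|\leq C\kappa^{-1}\|h\|,\qquad\|\nabla Y\|\leq C\|h\| .
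\]
Inserting it into \eqref{eqn: duality} yields
\[
\|F-\phi_\kappa*F\|_{\mathbf{L}^2(K)}\leq C\kappa^{-1}\cE_\kappa(F)^{1/2},
\]
with $C$ depending on $K$. For fixed $\kappa$, the sequence $(\phi_\kappa*F_n)_n$ is precompact in $\mathbf{L}^2(K)$. It follows that $(F_n)$ is precompact in $\mathbf{L}^2(K)$. Finitely many such balls cover all of $M$ except for a set of arbitrarily small measure, so uniform integrability completes the proof.
\end{proof}

\section{The Proof of Lemma \ref{lem: matching}}\label{app: matching}

\begin{proof}
Write $F^t(u)=(\Psi_tu)^2$. Let $G$ and $G'$ be real functions of bandlimited signals on $\cX$ and $\cX'$, continuous on every finite-dimensional subspace. We call the pair \emph{matched} if
\begin{equation}\label{eqn: matched}
\E\big[P(c(u_r))G(u_r)\big]=\E\big[P(c'(u'_r))G'(u'_r)\big]
\end{equation}
for all $r$ and all polynomials $P$. By Lemma \ref{lem: amplitudes}, the pair $(1,1)$ is matched. We will show that a matched pair remains matched when $G$ is multiplied by $\cE_\kappa(F^s,F^t)$ or by $\int F^td\nu$, and $G'$ is multiplied by the corresponding function on $\cX'$.

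Fix a matched pair, a polynomial $P$, and a family $r$ supported in $(0,\ell]$. Write $u=u_r$ and let $\Omega\geq10\ell$. Let $\alpha,\beta\in(\Omega,\frac32\Omega]$ be eigenvalues with $\beta-\alpha>6\ell$. For $\epsilon>0$, the signal
\[
f_\epsilon=u+\epsilon\theta_\alpha+\epsilon\theta_\beta
\]
is again of the form $u_{\tilde r}$. Consider the finite sum
\[
D_t(f)=\sum_{\alpha+\beta\leq\Lambda\leq\alpha+\beta+4\ell}c_\Lambda(f)e^{-t\Lambda}.
\]
We sort the terms of $\int(\Psi_tf_\epsilon)^4d\mu$ by the number of factors which come from the probes $\theta_\alpha$ and $\theta_\beta$. Each factor coming from $u$ adds at most $2\ell$ to the exponent.
\begin{itemize}
\item With no probe factor, the exponent is at most $8\ell$.
\item With one probe factor, it is either at most $2\alpha+6\ell$ or at least $2\beta$.
\item With two probe factors, it is at most $2\alpha+4\ell$ or at least $\min\{2\beta,3\alpha\}$, unless one probe factor contributes $\alpha$ and the other contributes $\beta$.
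\end{itemize}
Our assumptions give $2\alpha+6\ell<\alpha+\beta$ and $\min\{2\beta,3\alpha\}>\alpha+\beta+4\ell$. Hence, among these terms, $D_t$ retains exactly those in the exceptional case, and
\[
D_t(f_\epsilon)=12\epsilon^2e^{-t(\alpha+\beta)}\int\theta_\alpha\theta_\beta F^t(u)\,d\mu+O(\epsilon^3),
\]
uniformly over the spheres. The same expansion holds on $\cX'$.

Apply \eqref{eqn: matched} to $\tilde r$ and to the polynomial $PD_sD_t$, divide by $\epsilon^4$, and let $\epsilon\to0$. The probes are independent of $u$ and of each other, and $\theta_\lambda$ has covariance $\pi_\lambda/m_\lambda$. After cancelling a positive constant, we find that
\begin{equation}\label{eqn: pair}
\E\Big[P(c(u))G(u)\sum_{\lambda_i=\alpha}\ \sum_{\lambda_k=\beta}F^s(u)_{ik}F^t(u)_{ik}\Big]
\end{equation}
is the same on both spaces. Now sum \eqref{eqn: pair} over $\alpha$ and $\beta$ with the weights in \eqref{eqn: forms}. Only the pairs with $|\lambda_i-\lambda_k|\leq6\ell$ are missing. By \eqref{eqn: HS}, they contribute at most $C\ell^2\Omega^{-1}\|F^s(u)\|\|F^t(u)\|$ to $\cE_{\kappa,\Omega}(F^s(u),F^t(u))$. Letting $\Omega\to\infty$ along our fixed sequence, dominated convergence proves \eqref{eqn: matched} for $G\cdot\cE_\kappa(F^s,F^t)$.

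For the second multiplier, we use $f_\epsilon=u+\epsilon\theta_\alpha$ and the exponents in $[3\alpha,3\alpha+4\ell]$. Terms with at most one probe factor have exponent at most $2\alpha+6\ell<3\alpha$. The corresponding sum is therefore
\[
-12\epsilon^2e^{-3t\alpha}\int\theta_\alpha^2F^t(u)\,d\mu+O(\epsilon^3).
\]
As before, $\E[P(c(u))G(u)\sum_{\lambda_k=\alpha}F^t(u)_{kk}]$ is the same on both spaces. Moreover,
\[
\frac1{|I_\Omega|}\sum_{k\in I_\Omega}F_{kk}\longrightarrow\int F\,d\nu\qquad\text{for all }F\in\cH .
\]
Indeed, this is \eqref{eqn: local weyl} when $F$ is the square of a function in $C_c^\infty(M)$, and it extends by linearity and density because of \eqref{eqn: weyl}. This proves \eqref{eqn: matched} for $G\cdot\int F^td\nu$.

Let $\Phi(u)$ be the countable list consisting of all $c_\Lambda(u)$, $\int F^t(u)\,d\nu$, and $\cE_\kappa(F^s(u),F^t(u))$, with $s,t,\kappa\in\N$. By induction, $\Phi(u_r)$ and $\Phi'(u'_r)$ have the same joint moments. Each coordinate is bounded, so they have the same distribution, and thus the same support. The support of $\Phi(u_r)$ is the image under the continuous map $\Phi$ of the compact set of bandlimited $u$ with $\|\pi_\lambda u\|=r_\lambda$ for all $\lambda$. The same is true on $\cX'$, and the lemma follows.
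\end{proof}

\section{The Proof of Lemma \ref{lem: transplant}}\label{app: transplant}

\begin{proof}
Every point of $M$ has a neighborhood carrying a smooth function $\rho$ with $|\nabla\rho|=1$, for example the distance to a suitable nearby point. By a partition of unity, each $F_i$ is approximated in $\cH$ by a finite sum of squares $\chi^2$, where each $\chi$ is smooth and compactly supported in such a neighborhood.

For distinct $\gamma_1,\ldots,\gamma_N\in[1,2]$, we have
\[
\frac2N\sum_{a=1}^N\chi^2\cos^2(\omega\sqrt{\gamma_a}\rho)-\chi^2=\frac{\chi^2}N\sum_{a=1}^N\cos(2\omega\sqrt{\gamma_a}\rho).
\]
By the Riemann--Lebesgue lemma, the terms on the right are asymptotically orthogonal as $\omega\to\infty$. The norm of the right-hand side is thus at most $N^{-1/2}\|\chi^2\|+o(1)$. Consequently, there are finitely many functions
\[
w_a=\chi_a\cos(\omega\sqrt{\gamma_a}\rho_a)
\]
and disjoint index sets $A_1,\ldots,A_p$ such that $\|\sum_{a\in A_i}w_a^2-F_i\|<\eta/2$ for all large $\omega$. We may choose all of the $\gamma_a$ to be linearly independent over $\mathbb{Q}$. We then fix $\delta>0$ so small that the numbers $\sum_an_a\gamma_a$, with integers $n_a\geq0$ and $\sum_an_a\leq8$, are more than $16\delta$ apart.

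Let $v_a$ be the projection of $w_a$ onto the eigenvalues with $|\lambda-\omega^2\gamma_a|\leq\delta\omega^2$. For $\tau\in\R$, the identity $|\nabla\rho|=1$ gives
\[
(\cL-\tau^2)(\chi e^{\mathrm{i}\tau\rho})=\big(\cL\chi+\mathrm{i}\tau(\chi\cL\rho-2\nabla\chi\cdot\nabla\rho)\big)e^{\mathrm{i}\tau\rho}.
\]
Iterating, we obtain $\|(\cL-\omega^2\gamma_a)^mw_a\|=O(\omega^m)$ for every $m$. By \eqref{eqn: weyl}, we have $\|f\|_\infty\leq C\|(1+\cL)^df\|$. Hence, for $m>2d$,
\[
\|w_a-v_a\|_\infty\leq C\|(1+\cL)^d(w_a-v_a)\|=O(\omega^{2d-m})\longrightarrow0 .
\]
We fix $\omega$ so large that $V_i=\sum_{a\in A_i}v_a^2$ satisfies $\|V_i-F_i\|<\eta$.

Apply Lemma \ref{lem: matching} to $u=\sum_av_a$. Since $u'$ has the same spectral amplitudes, we have $u'=\sum_av'_a$, where $v'_a$ has its spectrum in the same interval as $v_a$, and $\int v_a^2d\mu=\int(v'_a)^2d\mu'$.

Every exponent in the expansions of $(\Psi_tu)^2$ and $(\Psi_tu)^4$ lies within $8\delta\omega^2$ of exactly one of the numbers $\omega^2\sum_an_a\gamma_a$. A factor from $v_a$ adds either $1$ or $2$ to $n_a$. Thus, when $\sum_an_a$ equals the number of factors, every factor must add $1$. It follows that the coefficients of $(\Psi_tu)^2$ with exponents near $2\omega^2\gamma_a$ add up to $v_a^2$. Likewise, the $c_\Lambda(u)$ with $\Lambda$ near $2\omega^2(\gamma_a+\gamma_b)$ add up to $6\int v_a^2v_b^2d\mu$ if $a\neq b$, and to $\int v_a^4d\mu$ if $a=b$. The same statements hold for $u'$.

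Lemma \ref{lem: matching} and uniqueness of coefficients, applied in $s$ and in $t$, now show that
\[
\int v_a^2\,d\nu,\qquad\langle v_a^2,v_b^2\rangle,\qquad\cE_\kappa(v_a^2,v_b^2)
\]
are equal to their counterparts on $\cX'$. The functions $V'_i=\sum_{a\in A_i}(v'_a)^2$ therefore have the required properties.
\end{proof}

\section{The Proof of Theorem \ref{thm: main}}\label{app: main}

\begin{proof}
Choose a countable set $\mathcal{D}$ of Lipschitz functions from $M$ to $[0,1]$ which contains $1$, is closed under $F\mapsto1-F$, and whose nonnegative multiples are dense among the nonnegative elements of $\cH$. Apply Lemma \ref{lem: transplant} to the first $n$ members of $\mathcal{D}$, with $\eta=1/n$. We write $V_n(F)$ and $V'_n(F)$ for the functions associated with $F\in\mathcal{D}$.

Both $\int V'_n(1)\,d\mu'$ and $\|V'_n(1)\|^2_{\cH'}$ tend to $\mu(M)$. The Cauchy--Schwarz inequality gives $\mu(M)\leq\mu'(M')$, and equality holds because our hypothesis is symmetric in $\cX$ and $\cX'$. Expanding the square then shows that $V'_n(1)\to1$ in $\cH'$. Since inner products are preserved, we also have
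\[
V'_n(F)+V'_n(1-F)-V'_n(1)\longrightarrow0\qquad\text{in }\cH'.
\]
The nonnegative functions $V'_n(F)$ are thus dominated by a sequence which converges in $\cH'$, so their squares are uniformly integrable. Moreover,
\[
\cE'_\kappa(V'_n(F))=\cE_\kappa(V_n(F))\longrightarrow\cE_\kappa(F)\leq\cE(F)<\infty .
\]
By Lemma \ref{lem: energy}(ii) and a diagonal argument, we may assume that $V'_n(F)$ converges in $\cH'$ to a limit $TF$ for each $F\in\mathcal{D}$.

The map $T$ preserves inner products, so it extends to a linear isometry $T:\cH\to\cH'$. This isometry maps nonnegative functions to nonnegative functions, and $T1=1$. By continuity, $\int TF\,d\nu'=\int F\,d\nu$ and $\cE'_\kappa(TF)=\cE_\kappa(F)$ on all of $\cH$. Lemma \ref{lem: energy}(i) then gives
\begin{equation}\label{eqn: energy preserved}
\cE'(TF)=\cE(F)\in[0,\infty]\qquad\text{for all }F\in\cH .
\end{equation}

We next show that $T$ is onto. By Rellich's theorem, the closed forms $\cE$ on $\cH$ and $\cE'$ on $\cH'$ have discrete spectra. By \eqref{eqn: energy preserved} and the min-max principle, each eigenvalue of $\cE'$ is at most the corresponding eigenvalue of $\cE$. By symmetry, they are equal. Let $\sigma$ be one of these eigenvalues, and suppose that $T$ maps the eigenspaces with eigenvalues below $\sigma$ onto their counterparts. A unit eigenfunction with eigenvalue $\sigma$ is then sent to a unit vector which is orthogonal to those counterparts and has energy $\sigma$. That vector is an eigenfunction, and the multiplicities of $\sigma$ agree. By induction, $T$ maps every eigenspace onto its counterpart, so $T$ is unitary.

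For a measurable set $A$, the functions $T\mathbf{1}_A$ and $T\mathbf{1}_{M\setminus A}$ are nonnegative, are orthogonal, and add up to $1$. They are therefore indicator functions of complementary sets. Since $T$ is unitary, it induces an isomorphism of measure algebras, and so it restricts to an isometric isomorphism of the algebras $\mathbf{L}^\infty(\mu)$ and $\mathbf{L}^\infty(\mu')$. For bounded $F,G\in\mathbf{H}^1(M)$, we have
\[
\int G|\nabla F|^2d\nu=\cE(F,FG)-\tfrac12\cE(F^2,G)=\int TG\,|\nabla TF|^2d\nu' .
\]
Now $|\nabla F|\leq1$ almost everywhere exactly when the left-hand side is at most $\int G\,d\nu$ for all such $G\geq0$. Hence $|\nabla F|\leq1$ if and only if $|\nabla TF|\leq1$.

On a Lipschitz domain, the functions with bounded gradient are the Lipschitz functions, and they are uniformly dense in the continuous functions on the closure. Thus $T$ is an algebra isomorphism from $C(\overline M)$ onto $C(\overline{M'})$, and $TF=F\circ\zeta$ for a homeomorphism $\zeta:\overline{M'}\to\overline M$. By invariance of domain, $\zeta$ maps $M'$ onto $M$. The Riemannian distance between $x,y\in M$ equals
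\[
\sup\{F(x)-F(y):|\nabla F|\leq1\},
\]
so $\zeta$ preserves distances. By the Myers--Steenrod theorem, it is a Riemannian isometry. Finally, $\int F\circ\zeta\,d\mu'=\langle TF,T1\rangle_{\cH'}=\int F\,d\mu$, so $\zeta$ carries $\mu'$ to $\mu$.
\end{proof}

\section{The Proof of Theorem \ref{thm: sharp}}\label{app: sharp}

\begin{proof}
Let $A=(\mathbb{Z}/2\mathbb{Z})^{n+2}$, and let $\operatorname{Mob}$ be the M\"obius function of its lattice of subgroups. Consider the formal combination of $A$-sets
\[
\sum_{K\leq A}\operatorname{Mob}(K,A)\,|K|\cdot[A/K].
\]
The signed number of points fixed by a subgroup $K_0$ is $|A|\sum_{K\geq K_0}\operatorname{Mob}(K,A)$, which vanishes unless $K_0=A$. Let $X_1$ and $X_2$ be the positive and negative parts of this combination, each enlarged by one free orbit.

These are faithful $A$-sets of the same size $m$, so they give embeddings $\iota_1,\iota_2$ of $A$ into the symmetric group $S_m$. Finite sets with a finite group action are determined by the fixed point counts of all subgroups. Hence $\iota_1$ and $\iota_2$ are conjugate when restricted to any proper subgroup of $A$. The images $\Gamma_1$ and $\Gamma_2$ are not conjugate, because $A$ has fixed points in $X_1$ and none in $X_2$.

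Let $B$ be a closed orientable surface of genus two. Its fundamental group maps onto $S_m$, so there is a connected normal covering $\widetilde B\to B$ with deck group $S_m$. Give $B$ a metric whose curvature has a unique maximum point $b_0$, at which the cubic Taylor polynomial of the curvature in normal coordinates has no nontrivial orthogonal symmetry. Let $M_i=\Gamma_i\backslash\widetilde B$, with the lifted metric and the projection $p_i:M_i\to B$.

Suppose that $\zeta:M_1\to M_2$ is an isometry. It sends a point over $b_0$ to a point over $b_0$, and so it induces a local isometry of $B$ fixing $b_0$. This local isometry must be the identity. The local isometries $p_2\circ\zeta$ and $p_1$ then agree on an open set, and hence everywhere. The two coverings are thus isomorphic, which contradicts the fact that $\Gamma_1$ and $\Gamma_2$ are not conjugate.

It remains to compare moments. By Wick's formula, a mixed moment of order at most $n$ is a sum over multigraphs with at most $n$ vertices, each of degree $2$ or $4$. Each term is an integral with one variable for every vertex and with the kernel $C_e$ of an operator $W_jW_{j'}$ on every edge $e$. It factors over connected components. Consider a component with $v$ vertices and edge set $E$. Since $|E|\leq2v$, there are $k\leq v+1\leq n+1$ edges outside a spanning tree.

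The kernels on $\Gamma\backslash\widetilde B$ are given by $C_e(x,y)=\sum_{\gamma\in\Gamma}\widetilde C_e(x,\gamma y)$. The integral for our component is therefore
\[
|\Gamma|^{-v}\sum_{\gamma\in\Gamma^E}\int_{\widetilde B^v}\prod_{e\in E}\widetilde C_e(x_{e^-},\gamma_ex_{e^+})\,dx=|\Gamma|^{-1}\sum_{\gamma\in\Gamma^k}I(\gamma).
\]
Here we have translated the variables by elements of $\Gamma$ to make the labels on the tree trivial, and $I(\gamma)$ denotes the resulting integral over $\widetilde B^v$. Translating all variables by one element of $S_m$ shows that $I$ is invariant under simultaneous conjugation. Any $k$ elements of $A$ generate a proper subgroup, so $I(\iota_1(a))=I(\iota_2(a))$ for every $a\in A^k$. The sums for $\Gamma_1$ and $\Gamma_2$ thus agree term by term.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abboud} R.~Abboud, \.I.~\.I.~Ceylan, M.~Grohe, and T.~Lukasiewicz. The surprising power of graph neural networks with random node initialization. In {\em International Joint Conference on Artificial Intelligence}, 2021.

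\bibitem{arendt} W.~Arendt. Does diffusion determine the body? {\em Journal f\"ur die reine und angewandte Mathematik}, 550:97--123, 2002.

\bibitem{abe} W.~Arendt, M.~Biegert, and A.~F.~M. ter Elst. Diffusion determines the manifold. {\em Journal f\"ur die reine und angewandte Mathematik}, 667:1--25, 2012.

\bibitem{bbg} P.~B\'erard, G.~Besson, and S.~Gallot. Embedding Riemannian manifolds by their heat kernel. {\em Geometric and Functional Analysis}, 4:373--398, 1994.

\bibitem{bgv} N.~Berline, E.~Getzler, and M.~Vergne. {\em Heat Kernels and Dirac Operators}. Springer, 1992.

\bibitem{chew} J.~Chew, M.~Hirn, S.~Krishnaswamy, D.~Needell, M.~Perlmutter, H.~Steach, S.~Viswanath, and H.-T. Wu. Geometric scattering on measure spaces. arXiv:2208.08561, 2022.

\bibitem{chua} A.~Chua and Y.~Yang. Generalizing geometric nonwindowed scattering transforms on compact Riemannian manifolds. arXiv:2402.10771, 2024.

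\bibitem{connes} A.~Connes. A unitary invariant in Riemannian geometry. {\em International Journal of Geometric Methods in Modern Physics}, 5:1215--1242, 2008.

\bibitem{cdj} G.~Cornelissen and J.~W. de Jong. The spectral length of a map between Riemannian manifolds. {\em Journal of Noncommutative Geometry}, 6:721--748, 2012.

\bibitem{dang} N.~V. Dang. Wick squares of the Gaussian free field and Riemannian rigidity. {\em Probability and Mathematical Physics}, 3, 2022.

\bibitem{davies} E.~B. Davies. {\em Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.

\bibitem{gama} F.~Gama, A.~Ribeiro, and J.~Bruna. Diffusion scattering transforms on graphs. In {\em International Conference on Learning Representations}, 2019.

\bibitem{gao} F.~Gao, G.~Wolf, and M.~Hirn. Geometric scattering for graph data analysis. In {\em International Conference on Machine Learning}, pages 2122--2131, 2019.

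\bibitem{gww} C.~Gordon, D.~Webb, and S.~Wolpert. One cannot hear the shape of a drum. {\em Bulletin of the American Mathematical Society}, 27:134--138, 1992.

\bibitem{hlos} T.~Helin, M.~Lassas, L.~Oksanen, and T.~Saksala. Correlation based passive imaging with a white noise source. {\em Journal de Math\'ematiques Pures et Appliqu\'ees}, 116:132--160, 2018.

\bibitem{hz} H.~Hezari and S.~Zelditch. One can hear the shape of ellipses of small eccentricity. {\em Annals of Mathematics}, 196:1083--1134, 2022.

\bibitem{kac} M.~Kac. Can one hear the shape of a drum? {\em American Mathematical Monthly}, 73(4):1--23, 1966.

\bibitem{kempf} A.~Kempf. Replacing the notion of spacetime distance by the notion of correlation. {\em Frontiers in Physics}, 9, 2021.

\bibitem{mallat} S.~Mallat. Group invariant scattering. {\em Communications on Pure and Applied Mathematics}, 65:1331--1398, 2012.

\bibitem{milnor} J.~Milnor. Eigenvalues of the Laplace operator on certain manifolds. {\em Proceedings of the National Academy of Sciences}, 51:542, 1964.

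\bibitem{perlmutter} M.~Perlmutter, F.~Gao, G.~Wolf, and M.~Hirn. Geometric wavelet scattering networks on compact Riemannian manifolds. In {\em Mathematical and Scientific Machine Learning}, pages 570--604, 2020.

\bibitem{ps} Y.~Privat and M.~Sigalotti. The squares of the Laplacian-Dirichlet eigenfunctions are generically linearly independent. {\em ESAIM: Control, Optimisation and Calculus of Variations}, 16:794--805, 2010.

\bibitem{schaefer} J.~Schaefer. Triple products of eigenfunctions and spectral geometry. Preprint.

\bibitem{sunada} T.~Sunada. Riemannian coverings and isospectral manifolds. {\em Annals of Mathematics}, 121:169--186, 1985.

\bibitem{zelditch} S.~Zelditch. Quantum transition amplitudes for ergodic and for completely integrable systems. {\em Journal of Functional Analysis}, 94:415--436, 1990.

\bibitem{zou} D.~Zou and G.~Lerman. Graph convolutional neural networks via scattering. {\em Applied and Computational Harmonic Analysis}, 49:1046--1074, 2020.

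\end{thebibliography}
\end{document}
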